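# Optimal Approximation of Piecewise Smooth Videos by Linear Splines over Delaunay Tetrahedralizations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the optimal N-term approximation rate of linear Delaunay splines for piecewise smooth functions on $[0,1]^d$, $d\ge2$. Let $\alpha,\beta\in(1,2]$ and $0<p<\infty$. The target function is bounded, and uniformly $\beta$-Hölder smooth away from finitely many surfaces, each of which is a compact piece of an $\alpha$-Hölder smooth hypersurface or the boundary of a convex body. The surfaces may cross or touch in any way. We show that interpolation over a Delaunay triangulation with $\mathcal O(N)$ vertices and simplices gives $\|f-f_N\|_{L^p}^p=\mathcal O(N^{-\alpha/(d-1)}+N^{-p\beta/d})$. In the worst case neither term can be improved by any triangulation with $N$ vertices, however many simplices it has. In particular, the sharp squared $L^2$ rate for trivariate $\alpha$-horizon functions is $N^{-\alpha/2}$. The rate $N^{-\alpha}$ stated by Iske and Wagner fails already for a paraboloid.**

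## I. Introduction

A video can be regarded as a function $f$ of two space variables and time, with jumps along the surfaces swept out by the contours of moving objects. Sparse representations of such a function are N-term approximations

$$f_N=\sum_{j\in I_N}c_j\varphi_j,\qquad |I_N|=N,$$

from a dictionary $\{\varphi_j\}$, and dictionaries are compared by the decay of the error as $N\to\infty$. Linear splines over Delaunay triangulations are attractive here because, once a rule for ties is fixed, the vertices determine the mesh.

For images, Demaret and Iske [6] proved that these splines approximate horizon functions [7] with an $\alpha$-Hölder smooth boundary, $\alpha\in(1,2]$, with squared $L^2$-error $\mathcal O(N^{-\alpha})$. Iske and Wagner [9, Theorem 1], [10] state the same rate for videos that are affine on both sides of one $\alpha$-Hölder smooth graph. Interpolation on anisotropic meshes without the Delaunay constraint is discussed in [13].

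For other dictionaries, Kutyniok, Lemvig and Lim [12] considered trivariate piecewise $\mathscr C^\beta$ functions with a piecewise $\mathscr C^\alpha$ jump surface. They identified

$$\|f-f_N\|_{L^2}^2=\mathcal O\big(N^{-\min\{\alpha/2,\,2\beta/3\}}\big)\tag{1}$$

as a benchmark whose exponent cannot be exceeded by a search of polynomial depth in any dictionary. For $1<\alpha\le\beta\le2$, their shearlet frames reach it up to a small power of $N$, or up to $(\log N)^2$ if $\alpha=\beta=2$; see also [8]. Surflets [4] attain optimal rates for horizon functions in all dimensions, using discontinuous atoms.

In this paper we first show that the rate in [9] is false. We then prove the sharp rate for a much larger class of targets. For $d\ge2$, $\alpha,\beta\in(1,2]$, $0<p<\infty$ and the piecewise smooth functions of Definition 2, Delaunay interpolation with $\mathcal O(N)$ vertices satisfies

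$$\|f-f_N\|^p_{L^p([0,1]^d)}=\mathcal O\big(N^{-\alpha/(d-1)}+N^{-p\beta/d}\big).\tag{2}$$

This goes beyond a correction of the exponent in three respects.

- The jump set may lie on any finite number of $\mathscr C^\alpha$ surface patches and boundaries of convex bodies, which need not be smooth. The constant does not depend on their relative position. Occlusions, cusps and arbitrarily thin layers are therefore covered.
- For $d=3$ and $p=2$, continuous interpolants attain (1) without any loss, for all $\alpha,\beta\in(1,2]$.
- A matching lower bound holds for all triangulations with $N$ vertices. It needs no restriction on search depth, on coefficients or on the number of simplices.

The idea of enclosing the jump in a thin corridor comes from [6], [9]. We also use three devices from mesh generation: graded dyadic grids [2], pairs of points mirrored across a surface (see [1]), and propagation of points across thin gaps (see [3]). The new step is to organize the propagation by Prim's rule [14] and to prove that a bounded number of points per grid point then suffices, outside a corridor of variable width and optimal volume.

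Section II fixes the notation for splines. Section III proves the lower bound and then the upper bound, which are combined in Theorem 1. Section IV specializes the result to videos.

## II. Linear Splines over Triangulations

Throughout, $d\ge2$, $Q=[0,1]^d$, $\alpha,\beta\in(1,2]$ and $0<p<\infty$. We write $B(x,\rho)$ for an open Euclidean ball.

Let $Y$ be a finite set with $\operatorname{conv}(Y)=Q$. A (conformal) *triangulation* $\mathcal T$ of $Y$ is a set of $d$-simplices with vertex set $Y$ and union $Q$, any two of which are disjoint or meet in a common face. For $d=3$ it is a tetrahedralization. The space $\mathcal S_{\mathcal T}$ of *linear splines* consists of the continuous functions that are affine on each simplex. Every $f:Q\to\mathbb R$ has a unique interpolant at $Y$ in $\mathcal S_{\mathcal T}$, and this interpolant is bounded by $\|f\|_\infty=\sup_Q|f|$.

A ball is *empty* for a point set $Z$ if its interior contains no point of $Z$. A *Delaunay cell* of $Z$ is the convex hull of all points of $Z$ on the boundary of an empty ball, provided this hull has dimension $d$. If $Z$ is finite and spans $\mathbb R^d$ affinely, or if it is locally finite and contains a lattice of full rank, then the Delaunay cells have disjoint interiors and cover $\operatorname{conv}(Z)$.

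A triangulation of $Y$ is *Delaunay* if all its simplices have empty circumballs. Such triangulations exist, and the vertices of each of their simplices are vertices of one Delaunay cell. Our estimates hold for every Delaunay triangulation of the constructed set, so general position is not needed.

## III. N-Term Approximation of Piecewise Smooth Functions

To treat smooth and convex surfaces together, we use the generalized gradient $\partial s(x)$ of a Lipschitz function $s$. This is the convex hull of all limits of gradients of $s$ at points tending to $x$. We need two facts, both classical when $s\in\mathscr C^1$.

(M) For all $x,y$ there is $a\in\partial s([x,y])$ with $s(x)-s(y)=a\cdot(x-y)$ [5, Theorem 2.3.7].

(N) If $q$ is a point of $\{s=0\}$ nearest to $y$, and $0\notin\partial s(q)$, then $y-q$ is a multiple of some $a\in\partial s(q)$ [5, Theorem 6.1.1].

Here $\partial s(U)=\bigcup_{x\in U}\partial s(x)$. We put $\omega(s;x,\rho)=\operatorname{diam}\partial s(B(x,\rho))$.

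*Definition 1:* Let $e\in\mathbb R^d$ be a unit vector and $\pi$ the orthogonal projection onto $e^\perp$. Let $g:e^\perp\to\mathbb R$ have Lipschitz constant at most $1/10$, and suppose that

$$\int_U\omega(g;\xi,\rho)\,d\xi\le L\rho^{\alpha-1}\tag{3}$$

for all $\rho>0$ and all unit balls $U\subset e^\perp$. Then the zero set of $s(x)=e\cdot x-g(\pi x)$ is an *$(\alpha,L)$-sheet* with axis $e$. □

For a sheet we have $\omega(s;x,\rho)=\omega(g;\pi x,\rho)$. Every $a\in\partial s(x)$ satisfies $a\cdot e=1$ and $|a-e|\le1/10$, and

$$\operatorname{dist}(x,\{s=0\})\le|s(x)|\le2\operatorname{dist}(x,\{s=0\}).$$

*Definition 2:* Let $\Gamma$ be a finite union of sheets. A bounded function $f:Q\to\mathbb R$ is *$\beta$-smooth off $\Gamma$* if it is $\mathscr C^1$ on $(0,1)^d\setminus\Gamma$ and, with a finite least constant $|f|_\beta$,

$$|\nabla f(x)-\nabla f(y)|\le|f|_\beta\,|x-y|^{\beta-1}\quad\text{whenever }[x,y]\subset(0,1)^d\setminus\Gamma.$$

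The class $\mathcal E^{\alpha,\beta}(m,L)$ consists of all $f$ that are $\beta$-smooth off some union of at most $m$ $(\alpha,L)$-sheets, with $\|f\|_\infty\le1$ and $|f|_\beta\le1$. □

We will use the following observation twice. Given an orthonormal basis $\eta_1,\dots,\eta_{d-1}$ of $e^\perp$, put

$$\Delta_\rho F(\xi)=\sum_{j=1}^{d-1}\big(F(\xi+\rho\eta_j)+F(\xi-\rho\eta_j)-2F(\xi)\big).$$

If $F$ is Lipschitz and $U$ is a cube with edges parallel to the $\eta_j$, then

$$\int_U\Delta_\rho F\le C\operatorname{Lip}(F)\,\rho^2,\tag{4}$$

where $C$ depends only on $d$ and the side of $U$. Indeed, on each line the integral of a second difference telescopes to two integrals of a first difference over intervals of length $\rho$.

*Lemma 1:* (a) Any compact subset of an embedded $\mathscr C^\alpha$ hypersurface is covered by finitely many $(\alpha,L)$-sheets, for some $L$.

(b) The boundary of any compact convex set is covered by $m$ $(\alpha,L)$-sheets, where $m$ and $L$ depend only on $d$.

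*Proof:* (a) Near each of its points, the hypersurface is the graph over the tangent plane of a $\mathscr C^\alpha$ function that vanishes at the origin together with its gradient. Multiply this function by a smooth cutoff at scale $\delta$. The product is $\mathscr C^\alpha$ with compact support, so it satisfies (3). Its gradient is $\mathcal O(\delta^{\alpha-1})$, hence at most $1/10$ for small $\delta$. Compactness gives a finite cover.

(b) Cover the unit sphere by finitely many caps of angular radius $\arctan(1/10)$. For a cap centred at $-e$, intersect all supporting half-spaces whose outer normal lies in the cap. The result is the epigraph of a convex $1/10$-Lipschitz function $g$ on $e^\perp$. Its graph contains every boundary point having an outer normal in the cap.

Let $g$ be differentiable at $\xi$, and let $\phi\ge0$ be $g$ minus its tangent function at $\xi$. With $\rho'=2\sqrt d\rho$, the ball $B(\xi,2\rho)$ lies in the convex hull of the points $\xi\pm\rho'\eta_j$. Hence $0\le\phi\le\Delta_{\rho'}g(\xi)$ on that ball, and convexity gives $\omega(g;\xi,\rho)\le2\Delta_{\rho'}g(\xi)/\rho$. By (4) and $\omega\le1/5$, the integral in (3) is at most $C\min\{\rho,1\}\le C\rho^{\alpha-1}$. ■

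An *$\alpha$-horizon function* in the sense of [9] is affine on each side of the graph of some $g\in\mathscr C^\alpha([0,1]^{d-1})$ with values in $(0,1)$. Such a $g$ has a $\mathscr C^\alpha$ extension to $\mathbb R^{d-1}$. By Lemma 1(a), horizon functions therefore satisfy Definition 2, with $|f|_\beta=0$.

### A. Approximation over Conformal Triangulations

For $N\ge2^d$, let $\operatorname{err}_N(f)$ be the infimum of $\|f-u\|^p_{L^p(Q)}$ over all triangulations of $Q$ with at most $N$ vertices and all functions $u$ that are affine in the interior of each simplex. Continuity of $u$ is not required.

A tetrahedralization with $N$ vertices can have on the order of $N^2$ tetrahedra. Counting cells would therefore not exclude the rate of [9]. We argue instead in regions that contain no vertex, using a Weierstrass-type function with concave caps at all scales.

*Lemma 2:* Let $n\ge1$, $\gamma\in(1,2]$ and $\varepsilon=1/19200$. There are an integer $\Lambda\ge2$ and a function $G_{n,\gamma}\in\mathscr C^\gamma(\mathbb R^n)$, bounded and with bounded gradient, with the following property. For each $h=\Lambda^{-j}$, $j\ge1$, and each $\xi_0\in h\mathbb Z^n\cap(0,1)^n$, there is an affine function $l$ such that

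$$\big|G_{n,\gamma}(\xi)-l(\xi)+h^{\gamma-2}|\xi-\xi_0|^2\big|\le\varepsilon h^\gamma\quad\text{for }|\xi-\xi_0|\le h/4.\tag{5}$$

For $\gamma=2$ one can take $G_{n,2}(\xi)=-|\xi|^2$ on $[0,1]^n$.

*Proof:* The case $\gamma=2$ is immediate. For $\gamma<2$, choose a smooth $\mathbb Z^n$-periodic $\phi$ with $\phi(\xi)=-|\xi|^2$ for $|\xi|\le1/4$, and set

$$G_{n,\gamma}(\xi)=\sum_{k\ge0}\Lambda^{-k\gamma}\phi(\Lambda^k\xi).$$

This function is $\mathscr C^\gamma$, because $\sum_k\Lambda^{k(1-\gamma)}\min\{1,\Lambda^kt\}=\mathcal O(t^{\gamma-1})$. On the ball in (5), the term $k=j$ equals $-h^{\gamma-2}|\xi-\xi_0|^2$. The terms $k>j$ contribute at most $C_\phi h^\gamma/(\Lambda^\gamma-1)$. The sum of the terms $k<j$ differs from its tangent function at $\xi_0$ by at most $C_\phi h^\gamma/(\Lambda^{2-\gamma}-1)$. Now take $\Lambda$ large. ■

*Proposition 1:* Let $\kappa\in(0,1]$ be such that $g=\frac12+\kappa G_{d-1,\alpha}$ maps $[0,1]^{d-1}$ into $[\frac14,\frac34]$. Let $f^{(1)}$ be the indicator function of $\{x_d\le g(x_1,\dots,x_{d-1})\}$, and let $f^{(2)}=\kappa G_{d,\beta}$. Then there is $c>0$ such that, for all $N\ge2^d$,

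$$\operatorname{err}_N(f^{(1)})\ge cN^{-\alpha/(d-1)},\qquad\operatorname{err}_N(f^{(2)})\ge cN^{-p\beta/d}.$$

*Proof:* Fix a triangulation with at most $N$ vertices and a piecewise affine $u$ on it. Write $\pi x=(x_1,\dots,x_{d-1})$. Take the largest $h=\Lambda^{-j}$ with $(1/h-1)^{d-1}\ge2N$. The columns

$$W=\{x\in Q:|\pi x-\xi_0|<h/4\},\qquad\xi_0\in h\mathbb Z^{d-1}\cap(0,1)^{d-1},$$

are disjoint, so at least $N$ of them contain no vertex. Fix such a column. With $l$ from (5), define an affine function $\psi$ and a cap $S$ by

$$\psi(x)=x_d-\tfrac12-\kappa\big(l(\pi x)-2\varepsilon h^\alpha\big),\qquad S=\{x\in W:\psi(x)>0,\ x_d\le g(\pi x)\}.$$

By (5), all $x\in S$ satisfy $|\pi x-\xi_0|\le\sqrt{3\varepsilon}\,h=h/80$. Over the ball $|\xi-\xi_0|^2\le\varepsilon h^2/2$, the cap has thickness at least $\kappa\varepsilon h^\alpha/2$. Hence $|S|\ge ch^{d-1+\alpha}$.

Let $T$ be a simplex meeting $S$, and let $v$ be a vertex of $T$ maximizing $\psi$. Then $\psi(v)>0$. Since $v\notin W$, the number $\tau=h/(16|\pi v-\xi_0|)$ is at most $1/4$. For $x\in S\cap\operatorname{int}T$, put

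$$x^{(k)}=x+k\tau(v-x)\in\operatorname{int}T,\qquad k=0,1,2.$$

For $k=1,2$ we have $\psi(x^{(k)})>0$ and $h/20\le|\pi x^{(k)}-\xi_0|<h/4$. These two points lie in $W\setminus S$, and so they lie above the graph of $g$. Thus $f^{(1)}$ takes the values $1,0,0$ at the three points, whereas the second difference of $u$ vanishes. It follows that

$$\sum_{k=0}^2\big|(f^{(1)}-u)(x^{(k)})\big|^p\ge4^{-p}.$$

Each map $x\mapsto x^{(k)}$ is a homothety of ratio at least $1/2$. Integration over $S\cap T$ therefore gives

$$\int_{T\cap W}|f^{(1)}-u|^p\ge c\,|S\cap T|.$$

Summing over all $T$ and over $N$ vertex-free columns bounds the error from below by $cNh^{d-1+\alpha}$. This proves the first estimate.

For $f^{(2)}$, take the largest $h=\Lambda^{-j}$ with $(1/h-1)^d\ge2N$. At least $N$ of the balls $W=B(x_0,h/4)$, $x_0\in h\mathbb Z^d\cap(0,1)^d$, contain no vertex. Put $S=B(x_0,h/80)$, let $v$ be any vertex of a simplex $T$ meeting $S$, and let $\tau=h/(16|v-x_0|)$. The points $x^{(k)}$ lie in $W\cap\operatorname{int}T$ and have spacing at least $h/20$. By (5), the second difference of $f^{(2)}$ at these points has modulus at least $\kappa(1/200-4\varepsilon)h^\beta$. The same integration gives the lower bound $cNh^{d+p\beta}$. ■

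### B. Approximation over Delaunay Triangulations

Let $m$ $(\alpha,L)$-sheets be given. Add the $2d$ hyperplanes spanned by the facets of $Q$, which are also sheets. Denote the resulting $M=m+2d$ sheets by $\Gamma_i$, with data $e_i,\pi_i,g_i,s_i$, and their union by $\Gamma$. In Lemmas 3–6, constants depend only on $d,M,L$ unless stated otherwise.

For $N\in\mathbb N$, let $H$ and $h$ be the largest integer powers of two with

$$H\le N^{-1/d},\qquad h\le N^{-1/(d-1)}/d.$$

We construct the vertices in three steps.

*Roots.* Let $X$ be the union of $H\mathbb Z^d$ and of the sets $\{x\in\rho\mathbb Z^d:\operatorname{dist}(x,\Gamma)\le3\sqrt d\rho\}$, where $\rho$ runs through the powers of two in $[h,H]$.

*Trees.* From each root $q_0\in X$ we grow a separate tree, starting with all sheets unused. Given nodes $q_0,\dots,q_{j-1}$, let $l_j$ be the least distance between one of these nodes and an unused sheet. Stop if no sheet is left or if $l_j>2\sqrt dh$. Otherwise choose a node and a sheet attaining $l_j$, and join the node to a nearest point $q_j$ on that sheet. The sheet is now used, and we call it the sheet of $q_j$. Edges of length zero are allowed.

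*Satellites.* For each node $q_j$ with $j\ge1$ and sheet $\Gamma_k$, choose $a\in\partial s_k(q_j)$. The two satellites of $q_j$ are obtained by rounding $q_j\pm h^2a/|a|$ to nearest points of $h^3\mathbb Z^d$. They lie within $2h^2\le h$ of $q_j$.

Let $Z$ be the set of all roots and satellites, and put $Y_N=Z\cap Q$. Each root gives rise to at most $2M+1$ points of $Z$, all within $Ch$ of it.

*Lemma 3:* (a) We have $|Y_N|\le CN$ and $\operatorname{conv}(Y_N)=Q$.

(b) Every Delaunay cell of $Z$ that meets $\Gamma$ has circumradius at most $\sqrt dh/2$.

(c) In every Delaunay triangulation of $Y_N$, the simplices have diameter at most $\sqrt dH$, and each vertex belongs to at most $C$ simplices.

*Proof:* (a) The sheets are Lipschitz graphs. A fixed neighbourhood of $Q$ therefore contains at most $C(H^{-d}+\sum_\rho\rho^{1-d})\le CN$ roots. The corners of $Q$ belong to $H\mathbb Z^d$.

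(b) Consider the $1$-Lipschitz function

$$\lambda(x)=\min\big\{\sqrt dH,\ \max\{\sqrt dh,\operatorname{dist}(x,\Gamma)\}\big\}.$$

Given $x$, let $\rho$ be the least power of two in $[h,H]$ with $\operatorname{dist}(x,\Gamma)\le2\sqrt d\rho$, or $\rho=H$ if there is none. Then $\sqrt d\rho\le\lambda(x)$. Rounding $x$ to $\rho\mathbb Z^d$ gives a root $x^*$ with $|x-x^*|\le\lambda(x)/2$. So an empty ball with centre $x$ and radius $R$ has $R\le\lambda(x)/2$. If its closure meets $\Gamma$, then $R\le\frac12\max\{\sqrt dh,R\}$, which proves (b).

(c) Let $c_T$ be the circumcentre of a simplex $T$, and let $x$ be the point of $Q$ nearest to $c_T$. The root $x^*$ lies in $Y_N$. Rounding preserves coordinates equal to $0$ or $1$, so $x^*-x$ is orthogonal to $c_T-x$. For each vertex $y$ of $T$,

$$|c_T-x|^2+|x-y|^2\le|c_T-y|^2\le|c_T-x^*|^2=|c_T-x|^2+|x-x^*|^2.$$

Hence $|y-x|\le\lambda(x)/2$, which gives the bound on the diameter. It also shows that adjacent vertices $y,y'$ satisfy

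$$|y-y'|\le2\lambda(y),\qquad\lambda(y')\ge\lambda(y)/3.$$

If $\lambda(y)\le3\sqrt dh$, there are at most $C$ such $y'$, because all roots lie in $h\mathbb Z^d$. Otherwise $\operatorname{dist}(y',\Gamma)>h$, so $y'$ is a root. It then lies in a dyadic grid of spacing at least $\lambda(y')/(3\sqrt d)\ge\lambda(y)/(9\sqrt d)$. The dyadic grids are nested, so again there are at most $C$ such $y'$. A bound on the number of neighbours bounds the number of simplices at $y$. ■

The next lemma is an analogue of the bottleneck property of minimum spanning trees.

*Lemma 4:* Let $q_j,q_{j'}$ be nodes of one tree with $j<j'$, and let $\tau$ be the distance from $q_j$ to the sheet of $q_{j'}$. Then all edges on the path from $q_j$ to $q_{j'}$ have length at most $\tau$.

*Proof:* By construction, $l_k\le\tau$ for $j<k\le j'$. Let $j_0\le j$ be the last index with $l_{j_0}>\tau$, or $j_0=0$ if there is none. For $j_0<k\le j'$ we have $l_k\le\tau$, whereas all nodes preceding $q_{j_0}$ are at distance more than $\tau$ from the sheet of $q_k$. So the parent of $q_k$ has index at least $j_0$. Thus $q_{j_0},\dots,q_{j'}$ form a subtree whose edges have length at most $\tau$. ■

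We now define a corridor around a fixed sheet $\Gamma_i$. Put $A=(2M+6)\sqrt d$. For $z\in\Gamma_i$, let $B_z=B(z,Ah)$ and

$$\theta_k(z)=\sup\{\sin\angle(a,b):a\in\partial s_i(B_z),\ b\in\partial s_k(B_z)\}.$$

The width of the corridor at $z$ will be proportional to

$$w_i(z)=h^2+\max_{k:\ \Gamma_k\cap B_z\ne\emptyset}\Big(h\,\theta_k(z)-\frac{|s_k(z)|}{K}\Big),\tag{6}$$

where the constant $K\ge A$ is fixed in the next lemma. The term $k=i$ gives $w_i\ge h^2+h\theta_i$. Another sheet widens the corridor only where its distance from $\Gamma_i$ is at most of the order of $h$ times the angle between the two.

*Lemma 5:* There are constants $K\ge A$ and $C_0>0$, depending only on $d$ and $M$, with the following property. Let $P$ be a Delaunay cell of $Z$, let $x\in P$, and let $z=x-s_i(x)e_i\in\Gamma_i$. If $|s_i(x)|>C_0w_i(z)$, then no segment from $x$ to a vertex of $P$ meets $\Gamma_i$.

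*Proof:* We may assume that $P$ meets $\Gamma_i$. Write $w=w_i(z)$ and $\theta_k=\theta_k(z)$. By Lemma 3(b), $\operatorname{diam}P\le\sqrt dh$, and so $|s_i|\le2\sqrt dh$ on $P$. By the choice of $A$, the ball $B_z$ contains $P$, its circumcentre $c_P$, and all nodes, satellites and nearest points used below. In this proof, $\mathcal O$-constants depend only on $d$ and $M$, and not on $K$ or $C_0$.

*Step 1: Angles.* Take $C_0\ge16M\sqrt d$ and $K\ge16MA$. Then $w\le h/(8M)$. If $\Gamma_k$ meets $B_z$, then $|s_k(z)|\le2Ah$, and (6) gives $\theta_k\le1/(4M)$.

By (M), any chord of $\Gamma_i$ in $B_z$ is orthogonal to some $a\in\partial s_i(B_z)$. Applying (M) to $s_k$, we obtain

$$|s_k(\zeta)-s_k(\zeta')|\le2\theta_k|\zeta-\zeta'|\quad\text{for }\zeta,\zeta'\in\Gamma_i\cap B_z.\tag{7}$$

Insert $|s_k(z)|\le|s_k(\zeta)|+2Ah\theta_k$ into (6) and use $2A/K\le1/2$. For every sheet $\Gamma_k$ meeting $B_z$, this gives

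$$h\theta_k\le2w+2|s_k(\zeta)|/K\quad\text{for }\zeta\in\Gamma_i\cap B_z.\tag{8}$$

Fix $a_0\in\partial s_i(z)$, and put $n=a_0/|a_0|$ and $t=s_i/|a_0|$. All $a\in\partial s_i(B_z)$ lie in the hyperplane $a\cdot e_i=1$, which has distance one from the origin. Hence $|a-a_0|\le|a||a_0|\sin\angle(a,a_0)\le2\theta_i$. By (M),

$$|t(y)-t(y')-n\cdot(y-y')|\le2\theta_i|y-y'|\quad\text{for }y,y'\in B_z.\tag{9}$$

*Step 2: The empty ball.* We claim that, for a suitable $K$, there is $C_1=C_1(d,M)$ such that every vertex $y$ of $P$ and every sign $\sigma\in\{\pm1\}$ satisfy

$$\sigma t(y)\le0\quad\Longrightarrow\quad4\sigma t(c_P)+|t(y)|\le C_1w.\tag{10}$$

To prove this, we find a point of $Z$ on the other side of $\Gamma_i$ that lies almost on the normal line through $y$.

Assume $\sigma t(y)\le0$, and put $\ell=|t(y)|+h^2=\mathcal O(h)$. The point $y$ is either a root $q$ or a satellite of a node $q$. In both cases,

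$$\operatorname{dist}(q,\Gamma_i)\le\min\{2\sqrt dh,\,2\ell\}.$$

By the stopping rule, the tree of $q$ has a node $q'$ whose sheet is $\Gamma_i$.

All edges on the path from $q$ to $q'$ have length at most $10\ell$. If $q'$ does not precede $q$, this follows directly from Lemma 4. Otherwise, let $\Gamma_k$ be the sheet of $q$ and let $\tau=\operatorname{dist}(q',\Gamma_k)$. By Lemma 4, the edges have length at most $\tau$, so $|q-q'|\le M\tau$. Let $\zeta$ be a point of $\Gamma_i$ nearest to $q$. By (7) and $\theta_k\le1/(4M)$,

$$\tau\le|s_k(q')|\le|s_k(\zeta)|+2\theta_k|\zeta-q'|\le4\ell+\frac{2\ell+M\tau}{2M}.$$

Hence $\tau\le10\ell$, as required.

If $\Gamma_k$ is the sheet of any node on this path, then $|s_k(q')|\le20M\ell$. So (8) gives

$$\theta_k\le\vartheta:=\frac{2w+40M\ell/K}{h}.$$

This includes $k=i$. By (N), each edge of the path is a multiple of a generalized gradient at its later endpoint. Its component orthogonal to $n$ therefore has length at most $10\ell\vartheta$. The same bound holds for the offset from $q$ to $y$ before rounding. Rounding errors are $\mathcal O(h^3)=\mathcal O(\ell\vartheta)$, since $\ell\ge h^2$ and $\vartheta\ge h$.

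Thus $q'-y$ has length $\mathcal O(\ell)$, and its component orthogonal to $n$ is $\mathcal O(\ell\vartheta)$. By (9) and $t(q')=0$, we have $n\cdot(q'-y)=\sigma|t(y)|+\mathcal O(\ell\vartheta)$. One of the satellites $y'\in Z$ of $q'$ satisfies $y'-q'=\sigma h^2n+\mathcal O(\ell\vartheta)$. Altogether, $v=y'-y$ satisfies

$$v=\sigma\ell n+\mathcal O(\ell\vartheta),\qquad|v|=\mathcal O(\ell).$$

The circumball of $P$ is empty, so $|y'-c_P|\ge|y-c_P|$, that is, $2v\cdot(c_P-y)\le|v|^2$. Since $\ell$, $|v|$ and $|c_P-y|$ are all $\mathcal O(h)$, division by $\ell$ yields

$$2\sigma n\cdot(c_P-y)\le\ell+\mathcal O(h\vartheta).$$

By (9), the left side equals $2\sigma t(c_P)+2|t(y)|+\mathcal O(h\vartheta)$. Hence

$$2\sigma t(c_P)+|t(y)|\le h^2+C_2\big(2w+40M\ell/K\big),$$

where $C_2=C_2(d,M)$ is independent of $K$. Now fix $K=\max\{16MA,\,80MC_2\}$. The term containing $\ell$ is then at most $(|t(y)|+h^2)/2$. As $h^2\le w$, we obtain (10) with $C_1=4C_2+3$.

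*Step 3: The segments.* Take also $C_0\ge4C_1+8\sqrt d$, and let $\sigma$ be the sign of $t(x)$. Then

$$|t(x)|>(2C_1+4\sqrt d)\,w.\tag{11}$$

The point $x$ is a convex combination of the vertices of $P$. By (9) and $h\theta_i\le w$, some vertex $y_+$ therefore satisfies $\sigma t(y_+)\ge|t(x)|-2\sqrt dw>2C_1w$. Applying (10) to $y_+$ and $-\sigma$ gives $4\sigma t(c_P)>C_1w$. Applying (10) with the sign $\sigma$ then shows that $\sigma t(y)>0$ for every vertex $y$.

Suppose that a segment $[x,y]$ contains a point $\zeta\in\Gamma_i$. Then $\zeta\ne x,y$. Let $\eta=(y-x)/|y-x|$. Applied to $y$ and $\zeta$, inequality (9) gives $\sigma n\cdot\eta\ge-2\theta_i$. Applied to $x$ and $\zeta$, it then gives $|t(x)|\le4\theta_i|x-\zeta|\le4\sqrt dw$. This contradicts (11). ■

Where sheets cross, $w_i$ can be of order $h$. On average, however, it is of order at most $h^\alpha$, as for a single smooth sheet. The proof uses a finite difference version of the argument behind Kato's inequality [11].

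*Lemma 6:* Let $z(\xi)=\xi+g_i(\xi)e_i$ for $\xi\in e_i^\perp$. Then

$$\int_{\pi_iQ}w_i(z(\xi))\,d\xi\le Ch^\alpha.$$

*Proof:* Let $U\supset\pi_iQ$ be a cube of side $\sqrt d$ with edge directions $\eta_1,\dots,\eta_{d-1}$. Fix $k$, and put $u(\xi)=s_k(z(\xi))$. This function is $2$-Lipschitz. Define

$$F(\xi)=\big(h\theta_k(z(\xi))-|u(\xi)|/K\big)_+$$

if $\Gamma_k$ meets $B_{z(\xi)}$, and $F(\xi)=0$ otherwise. Since $h^2\le h^\alpha$, it suffices to prove $\int_UF\le Ch^\alpha$.

*Case 1: $|e_i\cdot e_k|\le1/\sqrt2$.* Let $\eta=\pi_ie_k/|\pi_ie_k|$, so that $e_k\cdot\eta\ge1/\sqrt2$. By (M), each difference quotient of $u$ in direction $\eta$ has the form $b\cdot(\eta+\tau e_i)$ with $|b-e_k|\le1/10$ and $|\tau|\le1/10$. It is therefore at least $1/2$. So the set $\{\xi\in U:|u(\xi)|\le2Ah\}$ has measure at most $Ch$. Outside this set $F=0$, and on it $F\le h$. Hence $\int_UF\le Ch^2$.

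*Case 2: $|e_i\cdot e_k|>1/\sqrt2$.* This includes $k=i$. Put $\rho=\sqrt dKh\ge Ah$ and

$$\Omega(\xi)=\omega(s_i;z(\xi),2\rho)+\omega(s_k;z(\xi),2\rho).$$

The map $\xi\mapsto\pi_kz(\xi)$ multiplies distances by factors between $1/\sqrt2-1/10$ and $2$. By (3) and a change of variables, $\int_U\Omega\le C\rho^{\alpha-1}$.

Fix $\xi$, and take any $a\in\partial s_i(B_{z(\xi)})$ and $b\in\partial s_k(B_{z(\xi)})$. The vectors $v_j=\eta_j-(a\cdot\eta_j)e_i$ span $a^\perp$, and each $v\in a^\perp$ equals $\sum_j(v\cdot\eta_j)v_j$. Since $|b|\ge1$, it follows that

$$\sin\angle(a,b)\le\max_{v\in a^\perp,\ |v|=1}b\cdot v\le\sqrt d\,\max_j|b\cdot v_j|.$$

Applying (M) to $g_i$ and then to $s_k$, we find

$$u(\xi\pm\rho\eta_j)=u(\xi)\pm\rho\,b\cdot v_j+\mathcal O(\rho\,\Omega(\xi)).$$

For real $r,r'$ we have $|r+r'|+|r-r'|-2|r|=2(|r'|-|r|)_+$. Consequently,

$$\begin{aligned}\Delta_\rho|u|(\xi)+C\rho\,\Omega(\xi)&\ge2\sum_j\big(\rho|b\cdot v_j|-|u(\xi)|\big)_+\\&\ge2\big(Kh\sin\angle(a,b)-|u(\xi)|\big)_+.\end{aligned}$$

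Taking the supremum over $a$ and $b$ gives $2KF\le\Delta_\rho|u|+C\rho\,\Omega$. By (4), applied to $|u|$, we conclude that $\int_UF\le C(\rho^2+\rho^\alpha)\le Ch^\alpha$. ■

We can now prove the main result.

*Theorem 1:* Let $d\ge2$, $\alpha,\beta\in(1,2]$, $0<p<\infty$, $m\ge1$ and $L>0$. There are constants $C,c>0$, depending only on these parameters, such that the following hold.

(a) For every union of at most $m$ $(\alpha,L)$-sheets and every $N\in\mathbb N$, there is a set $Y_N$ with $\operatorname{conv}(Y_N)=Q$ and $|Y_N|\le CN$. It lies in a dyadic grid of spacing at least $cN^{-3/(d-1)}$. In every Delaunay triangulation $\mathcal D_N$ of $Y_N$, each vertex belongs to at most $C$ simplices. If $f$ is $\beta$-smooth off these sheets, then its interpolant $f_N\in\mathcal S_{\mathcal D_N}$ satisfies

$$\|f-f_N\|^p_{L^p(Q)}\le C\Big(\|f\|_\infty^p\,N^{-\alpha/(d-1)}+|f|_\beta^p\,N^{-p\beta/d}\Big).$$

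(b) This rate is optimal among all triangulations: for every $N\ge2^d$,

$$\sup_{f\in\mathcal E^{\alpha,\beta}(m,L)}\operatorname{err}_N(f)\ge c\big(N^{-\alpha/(d-1)}+N^{-p\beta/d}\big).$$

*Proof:* (a) Take the set $Y_N\subset h^3\mathbb Z^d$ constructed above. By Lemma 3, only the error estimate remains to be shown. Let $E$ be the union of the corridors

$$\big\{x\in Q:|s_i(x)|\le C_0\,w_i(x-s_i(x)e_i)\big\},\qquad1\le i\le M.$$

By Fubini's theorem and Lemma 6, $|E|\le Ch^\alpha$. On $E$ we use the bound $|f-f_N|\le2\|f\|_\infty$.

Almost every $x\in Q\setminus E$ lies in the interior of a Delaunay cell $P$ of $Z$. By Lemma 5, the segments from $x$ to the vertices of $P$ avoid all $M$ sheets. The facet hyperplanes are among these sheets, so the segments lie in $(0,1)^d\setminus\Gamma$. In particular, all vertices of $P$ belong to $Y_N$, and $P$ is also a Delaunay cell of $Y_N$.

Since $x$ is interior to $P$, no other Delaunay cell of $Y_N$ contains it. A simplex of $\mathcal D_N$ containing $x$ therefore has its vertices $y_0,\dots,y_d$ among those of $P$. Write $x=\sum_j\mu_jy_j$ in barycentric coordinates. Taylor's formula along the segments $[x,y_j]$ and Lemma 3(c) give

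$$|f_N(x)-f(x)|=\Big|\sum_j\mu_j\big(f(y_j)-f(x)-\nabla f(x)\cdot(y_j-x)\big)\Big|\le|f|_\beta(\sqrt dH)^\beta.$$

Hence $\|f-f_N\|_{L^p(Q)}^p\le C(\|f\|_\infty^ph^\alpha+|f|_\beta^pH^{p\beta})$, which proves (a).

(b) For sufficiently small $\kappa$, the graph of $g$ in Proposition 1 is an $(\alpha,L)$-sheet, and both $f^{(1)}$ and $f^{(2)}$ belong to $\mathcal E^{\alpha,\beta}(m,L)$. The claim follows from Proposition 1. ■

## IV. Consequences for Video Approximation

For $d=3$ and $p=2$, Theorem 1, Lemma 1 and Proposition 1 give the following.

*Corollary 1:* Let $\alpha,\beta\in(1,2]$, and let $f:[0,1]^3\to\mathbb R$ be bounded. Interpolation over suitable Delaunay tetrahedralizations with $\mathcal O(N)$ vertices and $\mathcal O(N)$ tetrahedra achieves the following squared $L^2$-errors.

(a) If $f$ is $\beta$-smooth off finitely many $(\alpha,L)$-sheets, the error is $\mathcal O(N^{-\min\{\alpha/2,\,2\beta/3\}})$.

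(b) If $f$ is affine on each component of the complement of the boundaries of $m$ compact convex sets, the error is at most $C\|f\|_\infty^2N^{-1}$. All constants depend only on $m$.

(c) If $f$ is an $\alpha$-horizon function, the error is $\mathcal O(N^{-\alpha/2})$. Conversely, there is one $\alpha$-horizon function for which, for all $N\ge8$, every linear spline with at most $N$ vertices has error at least $cN^{-\alpha/2}$. □

For an explicit counterexample to the rate in [9], let $f$ be the indicator function of

$$\big\{(x,y,z)\in[0,1]^3:\ z\le\tfrac12-\tfrac18(x^2+y^2)\big\}.$$

This is an $\alpha$-horizon function for every $\alpha\in(1,2]$. Proposition 1, applied with exponent $2$ and $\kappa=1/8$, gives $\operatorname{err}_N(f)\ge c/N$. So Proposition 1 and Theorem 1 of [9] fail for every such $\alpha$. The discrepancy arises after Lemma 1 of [9]. That lemma bounds the *square* of the uniform error of the interpolated surface by $CN^{-\alpha}$, which calls for a corridor of width $N^{-\alpha/2}$, but the width used there is $N^{-\alpha}$.

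Our approximations also meet the search restriction under which the benchmark (1) was derived in [12]. By Theorem 1(a), each nodal basis function of $\mathcal S_{\mathcal D_N}$ is determined by boundedly many points of a dyadic grid of polynomial size. For fixed parameters of the class, list all such functions in order of grid resolution. This gives one countable dictionary, independent of $f$, in which $f_N$ uses $\mathcal O(N)$ elements among the first $N^{\mathcal O(1)}$.

The construction uses the jump surfaces as input. We make no claim that a greedy method working only on samples, such as the adaptive thinning used in [9], attains the rate (2).
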